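\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{\LARGE \bf Aliasing in Critic-Only Integral Reinforcement Learning: A Half-Actuation Threshold for Generic Linear-Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral reinforcement learning (IRL) tunes a critic on the Hamilton-Jacobi-Bellman (HJB) error integrated over a reinforcement interval. For stabilizing policies the integrated and the pointwise equations are equivalent. Critic-only schemes that start without a stabilizing controller rely on a short interval to keep this equivalence. This paper examines when a short interval is enough, for quadratic critics, positive definite quadratic costs and controllable linear plants $(A,B)$ with $n$ states and $m$ independent, unconstrained inputs. If $n<2m$, then for an open and dense set of problems the two equations have the same solutions at every sufficiently short interval, with no bound imposed on the weights. If $n>2m$ and the generic condition $\rank[B,AB]=2m$ holds, no interval is short enough: for each one, infinitely many destabilizing critics have zero IRL error along all of their own trajectories and yet violate the HJB equation. This includes every controllable single-input plant of order at least three. Both behaviours occur at $n=2m$. The results extend to discounted tracking under a spectral separation condition.
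\end{abstract}

\section{Introduction}
Integral reinforcement learning (IRL) replaces the Hamilton-Jacobi-Bellman (HJB) equation by its integral over a reinforcement interval of length $T$, which can be evaluated without the drift dynamics. This substitution was justified for stabilizing linear policies in \cite{vrabie} and for admissible nonlinear policies in \cite{vrabielewis}. It underlies the actor-critic schemes for regulation \cite{vamvoudakis} and tracking \cite{modares}, both of which start from a stabilizing controller.

Mishra and Ghosh \cite{mishra} proposed to remove that requirement by combining IRL with a stabilizing term of the kind introduced in \cite{dierks}. In their scheme one critic generates the policy, and the integrated error both drives the weights and sets their learning rate. They ask for the smallest possible $T$ so that the IRL and HJB equations stay equivalent. However, the policy may now be unstable, so the earlier justification does not apply. Moreover, the speed of the closed loop depends on the unknown critic, so there is no given time scale against which $T$ is small. It is therefore natural to ask whether \emph{any} reinforcement interval makes the two equations equivalent.

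The closest results leave this question open. Lee and Sutton \cite{lee} prove equivalence when the integral equation is imposed for all interval lengths at once. For a single length, they identify its solution with the value function of an admissible policy under a boundary condition at infinite time. The non-stabilizing solutions of the Riccati equation are classical \cite{willems}, \cite{lancaster}, and You, Molu and Abraham \cite{you} show that learning can converge to them. Those critics do solve the HJB equation, whereas the ones found here do not. The quadrature errors of IRL are studied in \cite{cao}, while all integrals here are exact. The mechanism resembles pathological sampling \cite{khn}, which for a fixed plant affects only a discrete set of periods, bounded away from zero.

This paper treats the linear-quadratic problem with a controllable plant $(A,B)$, $n$ states, $m$ independent inputs and positive definite weights. The contributions are the following.
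\begin{itemize}
\item For generic problems with $n<2m$, the two equations are equivalent for all small $T$ (Theorem \ref{thm:safe}).
\item If $\rank[B,AB]=2m<n$, they are equivalent for no $T$. The IRL equation has additional solutions with infinitely many distinct policies, and with a continuum of policies if $m\ge2$ (Theorem \ref{thm:alias}). By comparison, a generic Riccati equation has at most $2^n$ symmetric solutions.
\item Both conclusions pass to discounted tracking, the second when the reference shares no pole with the optimal loop (Corollary \ref{cor:track}).
\end{itemize}
To the best of the author's knowledge, neither these solutions nor the threshold have been reported. The boundary $n=2m$ is shown to admit both behaviours, but it is not classified.

Section \ref{sec:prelim} formulates the two equations and Section \ref{sec:main} proves the results. Section \ref{sec:ex} gives examples and remedies, and Section \ref{sec:conc} concludes.

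\section{Optimal control problem and critic errors}\label{sec:prelim}
\subsection{Preliminaries}
Consider $\dot x=A_0x+B_0u$, where $x\in\mathbb R^n$ and $u\in\mathbb R^m$, with cost
\begin{equation}
\int_0^\infty e^{-\gamma t}\big(x^\top Qx+u^\top Ru\big)dt,
\end{equation}
where $\gamma\ge0$ and $R\succ0$. The discount and the input weight are absorbed by setting $A=A_0-\frac\gamma2I$ and $B=B_0R^{-1/2}$.

\begin{assumption}\label{as:basic}
\textnormal{The pair $(A,B)$ is controllable, $\rank B=m$, and $Q\succ0$.}
\end{assumption}

For real symmetric $P$, define
\begin{equation}
\cR(P)=A^\top P+PA+Q-PBB^\top P
\end{equation}
and $F=A-BB^\top P$. The Hamiltonian matrix $H=\left(\begin{smallmatrix}A&-BB^\top\\-Q&-A^\top\end{smallmatrix}\right)$ satisfies
\begin{equation}
H\binom IP=\binom IPF-\binom0{\cR(P)}.
\label{eq:ham}
\end{equation}
Hence, if $P$ is a Riccati solution, meaning $\cR(P)=0$, every eigenvalue of $F$ is an eigenvalue of $H$.

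The following facts hold under Assumption \ref{as:basic} \cite{willems}, \cite{lancaster}. There is a unique Riccati solution $P_s$ for which $A_s=A-BB^\top P_s$ is Hurwitz, and the eigenvalues of $H$ are those of $A_s$ and $-A_s$. If they are simple, the graphs of the Riccati solutions are exactly the invariant subspaces of $H$ obtained by selecting one eigenvalue from each pair $\pm\lambda$, the selection being closed under conjugation.

For a function on the imaginary axis, write
\begin{equation}
\langle f\rangle=\lim_{N\to\infty}\frac1{2\pi}\int_{-N}^Nf(\ii\nu)\,d\nu .
\end{equation}
If $f$ is rational and strictly proper with all poles in the open left half-plane, then $\langle f\rangle=\frac12\lim_{s\to\infty}sf(s)$. For the right half-plane the sign is reversed. A star denotes the conjugate transpose.

\subsection{HJB error and IRL error}
The critic $\hat V(x)=x^\top Px$ generates the policy $\hat u=-R^{-1}B_0^\top Px$, and its HJB error is $x^\top\cR(P)x$. With the weights held fixed and no probing input, its IRL error is
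\begin{equation}
\begin{split}
\hat e={}&\int_0^Te^{-\gamma t}\big(x^\top Qx+\hat u^\top R\hat u\big)dt\\
&+e^{-\gamma T}\hat V(x(T))-\hat V(x(0)).
\end{split}
\end{equation}
Since $\cR(P)=F^\top P+PF+Q+PBB^\top P$, this equals $x(0)^\top\cE_T(P)x(0)$, where
\begin{equation}
\cE_T(P)=\int_0^Te^{F^\top t}\,\cR(P)\,e^{Ft}dt.
\label{eq:irl}
\end{equation}
The critic is called \emph{aliased} if $\cE_T(P)=0$ but $\cR(P)\neq0$. The IRL and HJB equations are equivalent precisely when no aliased critic exists.

For a smooth nonlinear plant with an equilibrium at the origin, and with the $\tanh$ policy and input penalty of \cite{mishra}, these two forms are the quadratic Taylor terms of the errors of a quadratic critic. For such plants, the results below concern those terms only.

\section{Equivalence of the IRL and HJB equations}\label{sec:main}
\subsection{Resonance of closed-loop modes}
\begin{lemma}\label{lem:res}
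Let $\cE_T(P)=0$, $\cR=\cR(P)$ and $E=e^{FT}$. Then $E^\top\cR E=\cR$. If $v,v'$ are generalized eigenvectors of $F$ for $\lambda,\mu$, then $v^\top\cR v'=0$ unless
\begin{equation}
\lambda+\mu\in\tfrac{2\pi\ii}T\big(\mathbb Z\setminus\{0\}\big).
\label{eq:res}
\end{equation}
If $Q\succ0$, then $F$ has no eigenvalue on the imaginary axis.
\end{lemma}
\begin{proof}
The first claim follows from $F^\top\cE_T+\cE_TF=E^\top\cR E-\cR$. The linear map $X\mapsto\int_0^Te^{F^\top t}Xe^{Ft}dt$ acts separately on each $(\lambda,\mu)$ block of $X$, where its only eigenvalue is $\int_0^Te^{(\lambda+\mu)t}dt$. This is nonzero unless \eqref{eq:res} holds. Finally, $Fv=\ii\omega v$ with $v\ne0$ would give $v^*\cE_Tv=Tv^*(Q+PBB^\top P)v>0$.
\end{proof}

An aliased critic thus needs a stable and an unstable eigenvalue whose sum is not real. It is therefore destabilizing, and none exists when $n\le2$.

\subsection{Plants with more than half of the states actuated}
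\begin{assumption}\label{as:gen}
\textnormal{The eigenvalues of $H$ are simple. For every Riccati solution $P_0$ and every real invariant subspace $\mathcal K$ of $A-BB^\top P_0$,}
\[
\dim(\mathcal K+\im B)=\min\{n,\dim\mathcal K+m\}.
\]
\end{assumption}

Assumption \ref{as:gen} holds on an open and dense subset of the triples $(A,B,Q)$ satisfying Assumption \ref{as:basic}. To see this, fix a Riccati solution $P_0$ and put $A'=A-BB^\top P_0$. Every small change of $(A',B)$ with $P_0$ fixed is realized by the nearby triple
\[
A=A'+BB^\top P_0,\quad Q=-A'^\top P_0-P_0A'-P_0BB^\top P_0.
\]
Taking $P_0=P_s$ shows that simplicity of the eigenvalues, which is an open condition, is dense. Where it holds, the pairs $(P_0,\mathcal K)$ are finite in number and vary continuously. The dimension condition for each pair is open, and it is attained by an arbitrarily small change of $B$ with $A'$ and $P_0$ fixed.

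\begin{theorem}\label{thm:safe}
Let Assumptions \ref{as:basic} and \ref{as:gen} hold and let $n<2m$. Then there is $T_0>0$ such that, for $0<T<T_0$ and every real symmetric $P$, $\cE_T(P)=0$ if and only if $\cR(P)=0$.
\end{theorem}
\begin{proof}
Suppose that $P$ is aliased. It will be shown that $T\ge T_0$ for a constant $T_0>0$ independent of $P$.

\textbf{Step 1: Removal of the modes with no HJB error.}
Let $\mathcal K\ne\mathbb R^n$ be the largest $F$-invariant subspace of $\ker\cR$. By \eqref{eq:ham}, the graph of $P$ over $\mathcal K$ is $H$-invariant. The symplectic form vanishes on it because $P$ is symmetric. Eigenvectors of $H$ for simple eigenvalues $\lambda$ and $-\lambda$ have nonzero symplectic product, so this graph contains at most one of them. Completing the selection gives a Riccati solution $P_0$ that agrees with $P$ on $\mathcal K$. With $X=P-P_0$ and $A'=A-BB^\top P_0$,
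\begin{equation}
F=A'-BB^\top X,\quad \cR=F^\top X+XF+XBB^\top X.
\label{eq:quot}
\end{equation}
Since $X\mathcal K=0$, these relations pass to the quotient $\mathbb R^n/\mathcal K\cong\mathcal K^\perp$, of dimension $n'\ge1$. By Assumption \ref{as:gen}, the induced input matrix has rank $m'=\min\{n',m\}$, so that
\begin{equation}
n'<2m'.
\label{eq:count}
\end{equation}
Replace it by an $n'\times m'$ matrix with the same product $BB^\top$. For the rest of the proof, all symbols refer to the quotient. The conclusions of Lemma \ref{lem:res} hold there, and $\ker\cR$ contains no nonzero $F$-invariant subspace.

\textbf{Step 2: Separation of time scales.}
There are finitely many pairs $(P_0,\mathcal K)$. Hence $\sigma_0>0$ can be chosen such that, in all of the quotients,
\begin{equation}
4\sigma_0>\|A'\|\big(1+3^{n+1}\|B\|/\beta\big),
\label{eq:sigma}
\end{equation}
where $\beta>0$ is the least singular value of $B$. Set $T_0=\pi/((8n)^n\sigma_0)$ and suppose $T<T_0$. For one of the $n+1$ values $\sigma=(8n)^k\sigma_0$, $0\le k\le n$, no eigenvalue of $F$ has modulus in $(\sigma,8n\sigma)$. Note that $\sigma T<\pi$. Split the state space into the spectral subspaces
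\begin{align*}
\mathcal Z&:\ |\lambda|\le\sigma,\\
\mathcal L&:\ |\lambda|\ge8n\sigma,\ |\re\lambda|\le\sigma,\\
\mathcal D_\pm&:\ |\lambda|\ge8n\sigma,\ \pm\re\lambda>\sigma.
\end{align*}
By \eqref{eq:res}, the form $\cR$ pairs $\mathcal Z$ only with $\mathcal L$. The subspace $\mathcal Z\cap\ker\cR$ is $E$-invariant. On $\mathcal Z$, the matrix $FT$ is the principal logarithm of $E$ and hence a polynomial in $E$. So $\mathcal Z\cap\ker\cR$ is $F$-invariant and must be zero. It follows that
\begin{equation}
\dim\mathcal Z\le\dim\mathcal L.
\label{eq:slow}
\end{equation}

\textbf{Step 3: Fast modes avoid the input directions.}
Let $\mathcal V$ be $\mathcal L\oplus\mathcal D_-$ or $\mathcal L\oplus\mathcal D_+$. The claim is that $\mathcal V\cap\im B=\{0\}$. Suppose $Bb\in\mathcal V$ for a real unit vector $b$, and put
\[
x(s)=(sI-F)^{-1}Bb,\qquad u(s)=b-B^\top Xx(s).
\]
From \eqref{eq:quot}, on the imaginary axis,
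\begin{equation}
(sI-A')x=Bu,\qquad \|u\|^2=1+x^*\cR x.
\label{eq:kalman}
\end{equation}
The second relation is Kalman's return-difference identity \cite{kalman} with the residual retained.

Let $x_-$ and $x_+$ be the components of $x$ in the stable and unstable parts of $\mathcal L$. Within $\mathcal V$, the form $\cR$ pairs only these two parts. Thus $\|u\|^2=1+2\re\psi$, where $\psi(s)=x_+(-s)^\top\cR x_-(s)$. The function $\psi$ has only stable poles and is $O(s^{-2})$, so $\langle\|u\|^2-1\rangle=0$.

Let $\lambda_1,\dots,\lambda_\ell$ be the stable eigenvalues on $\mathcal L$ together with the negatives of the unstable ones, counted with multiplicity. Put $q(s)=\prod_j(s-\lambda_j)$ and $a_j=-\re\lambda_j\in(0,\sigma]$. Then $|q|^2\|u\|^2$ is a nonnegative monic polynomial of degree $2\ell$ in $\nu$, so it equals $|q_1(\ii\nu)|^2$ for a monic $q_1$ of degree $\ell$. Expand $q_1/q=1+\sum_jc_je_j$ in the Takenaka-Malmquist functions \cite{heuberger}
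\[
e_j(s)=\frac{\sqrt{2a_j}}{s-\lambda_j}\prod_{k<j}\frac{s+\bar\lambda_k}{s-\lambda_k}.
\]
These form an orthonormal basis, with respect to $\langle\cdot\rangle$, of the strictly proper functions with denominator $q$. Therefore
\[
0=\langle|q_1/q|^2-1\rangle=\|c\|^2+\re\sum\nolimits_jc_j\sqrt{2a_j},
\]
which gives $\|c\|\le\sqrt{2n\sigma}$. For $|\nu|\le4n\sigma$, the Cauchy-Schwarz inequality yields $|q_1/q-1|\le2n\sigma/(4n\sigma)$, and so
\begin{equation}
\tfrac12\le\|u(\ii\nu)\|\le\tfrac32 .
\label{eq:flat}
\end{equation}

By \eqref{eq:kalman} and \eqref{eq:flat}, $\|x(s)\|\le\frac32\|B\|/(4\sigma-\|A'\|)$ at the points $s=4\ii\sigma k$, $1\le k\le n$. Let $d(s)=\prod(1-s/\lambda)$, taken over the eigenvalues of $F$ on $\mathcal V$. At those points $|d|\le(3/2)^n$. The product $d(s)x(s)$ is a polynomial of degree less than $n$, so its $n$th finite difference with step $4\ii\sigma$ vanishes. This bounds $x(0)$ and gives
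\[
\frac\beta2\le\|Bu(0)\|=\|A'x(0)\|\le\frac{3^{n+1}\|A'\|\|B\|}{2(4\sigma-\|A'\|)},
\]
contrary to \eqref{eq:sigma}. The claim follows.

\textbf{Step 4: Dimension count.}
By Step 3, $\dim\mathcal L+\dim\mathcal D_\pm\le n'-m'$ for both signs. Together with \eqref{eq:slow},
\[
n'\le2\dim\mathcal L+\dim\mathcal D_-+\dim\mathcal D_+\le2(n'-m').
\]
This contradicts \eqref{eq:count}.
\end{proof}

\subsection{Construction of aliased critics from feedback gains}
In the opposite direction, the policy is chosen first and the critic is recovered from it. For $K\in\mathbb R^{m\times n}$, let $F=A-BK$ have no eigenvalue on the imaginary axis, and let $\chi$ be its characteristic polynomial. Put $G(s)=(sI-F)^{-1}B$, $S=I-KG$ and
\begin{equation}
\Psi(K)=\langle S^*S+G^*QG-I\rangle+KB-(KB)^\top .
\label{eq:psi}
\end{equation}
This real $m\times m$ matrix is smooth in $(A,B,Q,K)$: the terms linear in $G$ integrate to spectral projections, and the quadratic terms converge absolutely.

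In coordinates with $F=\operatorname{diag}(F_-,F_+)$, where the stable and unstable blocks have sizes $n_-$ and $n_+$, denote the corresponding row blocks of $B$ by $B_-$ and $B_+$. For $a>0$, call a real monic polynomial \emph{$a$-aligned} if each root has real part $a$ or $-a$ and the imaginary parts of the roots, called its frequencies, are pairwise distinct. No two roots of such a polynomial sum to zero, since roots with opposite frequencies are conjugate.

\begin{lemma}\label{lem:lift}
Suppose that $\Psi(K)=0$, that $\rank B_-=\rank B_+=m$, and that $\chi$ is $a$-aligned with frequencies in $\frac{2\pi}T\mathbb Z$. Then there is an affine space of dimension $(n_--m)(n_+-m)$ of real symmetric $P$ with $B^\top P=K$ and $\cE_T(P)=0$. They are all aliased if some root of $\chi$ is not an eigenvalue of $H$.
\end{lemma}
\begin{proof}
Let $P_K$ be the unique solution of $F^\top P_K+P_KF+Q+K^\top K=0$, and set $C=K-B^\top P_K=[C_-,C_+]$. Since $FG=sG-B$, the integrand in \eqref{eq:psi} equals $-CG-(CG)^*$. Thus
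\[
\Psi=-\tfrac12(M+M^\top)+(M-M^\top),
\]
where $M=C_-B_--(C_+B_+)^\top$. Hence $M=0$. Consider the equations
\[
Y_0B_+=C_-^\top,\qquad B_-^\top Y_0=C_+
\]
for $Y_0\in\mathbb R^{n_-\times n_+}$. In bases with $B_\pm=[I,0]^\top$, they prescribe the first $m$ columns and the first $m$ rows of $Y_0$. The prescriptions agree on their overlap because $M=0$, and the other entries are free.

Put $Y=\left(\begin{smallmatrix}0&Y_0\\Y_0^\top&0\end{smallmatrix}\right)$ and $P=P_K+Y$. Then $B^\top P=K$ and $\cR(P)=F^\top Y+YF$. Since $E=e^{FT}=\operatorname{diag}(e^{-aT}I,e^{aT}I)$, it follows that $\cE_T(P)=E^\top YE-Y=0$. The last claim follows from \eqref{eq:ham}.
\end{proof}

For a controllable plant with one input, $\chi$ can be assigned freely, and $S=\det(sI-A)/\chi$ and $G=\operatorname{adj}(sI-A)B/\chi$. If $\chi$ is $a$-aligned with frequencies $\omega_j$, then
\begin{equation}
\Psi=\frac1{2\pi}\int_{\mathbb R}\Big(\frac{\Delta(\nu)}{\prod_j((\nu-\omega_j)^2+a^2)}-1\Big)d\nu .
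\label{eq:scalar}
\end{equation}
Here $\Delta\ge0$ is an even monic polynomial of degree $2n$ that does not depend on $K$. The integrand is $O(\nu^{-2})$ and decreases with $a$, and $\partial\Psi/\partial a<0$. By monotone convergence, $\Psi\to-\infty$ as $a\to\infty$. If some $\Delta(\omega_j)\ne0$, then also $\Psi\to+\infty$ as $a\to0$, so that $\Psi=0$ for exactly one $a$.

For several inputs, a solution that survives perturbation of the plant is needed. Call $K$ \emph{regular} if $\Psi(K)=0$, $\chi$ is $1$-aligned, $B_\pm$ have full column rank, and the map $K\mapsto(\Psi,\chi)$ is a submersion at $K$. Here $\chi$ is regarded as its vector of $n$ non-leading coefficients.

\begin{lemma}\label{lem:chain}
Let $m\ge2$, $\kappa_1\ge\dots\ge\kappa_m\ge2$ and $\kappa_1\ge3$. The system of integrator chains $y_k^{(\kappa_k)}=u_k$, $1\le k\le m$, with $Q=0$, has a regular gain.
\end{lemma}
\begin{proof}
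The chains are attached one at a time through a weak coupling.

\textbf{Step 1: Single chains.}
For a chain of length $\kappa$ with closed-loop polynomial $p$, put $w=s^\kappa/p$ and
\[
J(p)=\langle|w|^2-1\rangle,\qquad \varphi(\mu)=\big\langle|w|^2/(s-\mu)\big\rangle .
\]
Then $J$ is the value of $\Psi$, and its differential in the direction $\delta$ is $-2\langle|w|^2\delta/p\rangle$. The function $\varphi$ is holomorphic off the imaginary axis and commutes with conjugation. Its real part has the sign opposite to that of $\re\mu$.

Multiplying all roots by $\tau>0$ multiplies $J$ by $\tau$. By \eqref{eq:scalar} with $\Delta=\nu^{2\kappa_k}$, there is therefore a $1$-aligned $p_k$ of degree $\kappa_k$ with $J(p_k)=0$. Let $\varphi_k$ be its function $\varphi$, and use the same frequencies for equal lengths. The signs of the real parts affect neither $J$ nor $\varphi_k$, and they are fixed as follows. A real root is placed at $+1$. The complex pair is stable if $\kappa_k=3$, and both half-planes receive a complex pair if $\kappa_k\ge4$. For $\kappa_k=2$ the sign is chosen later.

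For lengths $2$ and $3$, $J$ depends on $a$ and on one frequency $\omega>0$, belonging to a root $\mu$. Euler's relation $a\,\partial_aJ+\omega\,\partial_\omega J=J=0$ and $\partial_aJ<0$ give
\begin{equation}
-4\operatorname{Im}\varphi(\mu)=\partial_\omega J\ne0.
\label{eq:euler}
\end{equation}
Consequently, for $k<l$, the function $\varphi_l$ is not constant on the roots of $p_k$. If both lengths are odd, it is not even constant on the nonreal roots. Indeed, the sign of $\re\varphi_l$ proves both statements unless $\kappa_k=\kappa_l\in\{2,3\}$, and then $\varphi_l=\varphi_k$ and \eqref{eq:euler} applies.

\textbf{Step 2: Induction hypothesis.}
Let $(A,B)$ consist of the first $r$ chains, so that its order exceeds $2r$. Let $K_0$ be the gain with polynomial $p_1$ if $r=1$, and a regular gain if $r\ge2$. Two further properties are carried along, for every $l>r$:
\begin{itemize}
\item[(a)] $\mathcal M_l=\im[B,\varphi_l(F)B]$ has dimension twice the number of inputs.
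\item[(b)] If the order is odd, the real eigenvalue of $F$ is $1$. If $\kappa_l$ is odd too, its eigenvector $v$ is not in $\mathcal M_l$.
\end{itemize}
By Step 1, the chain $p_k$ alone has these properties for $l>k$, as is seen in eigenvector coordinates with $B=[1,\dots,1]^\top$. They therefore hold for $l>r+1$ for the decoupled sum of $K_0$ and the next chain. They persist at nearby $1$-aligned gains. It thus suffices to find regular gains for $r+1$ chains arbitrarily near that decoupled sum.

Write $\kappa,p,w,\varphi,\mathcal M$ for the objects with index $r+1$. If $r\ge2$, first use the submersion to move $K_0$ slightly, keeping it regular, so that $\chi$ and $p$ share no nonzero frequency. One of $n_-,n_+$ exceeds $r$. If $\kappa=2$, place the roots of $p$ in the other half-plane.

The gains of the enlarged system are parametrized by $(\delta,\rho,c,K)$ through
\[
(p+\delta)(\tfrac d{dt})\,y=-c^\top x,\qquad u=-Kx-\rho(\tfrac d{dt})\,y,
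\]
where $\delta$ and $\rho=\sum_k\rho_ks^k$ are a scalar and an $\mathbb R^r$-valued polynomial of degree less than $\kappa$. Mark its objects by a tilde, and give the new input the index $0$. Elimination of $x$ gives
\begin{equation}
\tilde\chi=\chi\,(p+f),\qquad f=\delta-c^\top G\rho,
\label{eq:chit}
\end{equation}
and shows that column $0$ of $\tilde S$ has the blocks $s^\kappa/(p+f)$ and $-S\rho/(p+f)$. At $\delta=\rho=0$,
\[
\tilde S=\begin{pmatrix}w&-wc^\top G\\0&S\end{pmatrix},\quad
\tilde K\tilde B=\begin{pmatrix}\ast&c^\top B\\0&KB\end{pmatrix}.
\]
There $\tilde\Psi_{00}=J(p)=0$, and the other entries of $\tilde\Psi$ are an invertible linear function of
\[
\Gamma(c,K)=\big(c^\top[B,\varphi(F)B],\ \Psi(K)+\langle|w|^2G^*cc^\top G\rangle\big).
\]

\textbf{Step 3: Choice of the coupling.}
Let $K$ be near $K_0$, with $1$-aligned $\chi$ sharing no nonzero frequency with $p$. There are two cases.

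\textbf{Case (i)}: $\chi$ or $p$ has even degree, so that they are coprime. Call $c\in\mathcal M^\perp$ \emph{effective} if $c^\top\varphi(F)p(F)^{-1}$ does not vanish on $\mathcal V_\kappa=\im[B,\dots,F^{\kappa-1}B]$. Such a vector exists. Otherwise the invertible matrix $\varphi(F)p(F)^{-1}$ maps $\mathcal V_\kappa$ into $\mathcal M$, and hence onto $\mathcal M$, because $\dim\mathcal V_\kappa\ge2r$. Since $\im\varphi(F)B\subseteq\mathcal M$, this implies $\im p(F)B\subseteq\mathcal V_\kappa$. Then $\mathcal V_\kappa$ is an $F$-invariant subspace of dimension $2r$ containing $\im B$. This contradicts controllability, as the order exceeds $2r$.

\textbf{Case (ii)}: both degrees are odd, so that the greatest common divisor is $s-1$. Call $c\in\mathcal M^\perp$ effective if $c^\top v\ne0$. Such a vector exists by (b).

\textbf{Step 4: A triangular solution.}
There are points $(c,K)$ arbitrarily near $(0,K_0)$ at which $K$ is as in Step 3, $c$ is effective, $\Gamma=0$, and $(\Gamma,\chi)$ is a submersion.

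For $r\ge2$, the map $(\Gamma,\chi)$ is a submersion at $(0,K_0)$ by (a) and regularity. If $c_0$ is effective for $K_0$, then $(c_0,0)$ lies in the kernel of its differential. The level set therefore contains a curve $(tc_0,K_0)+O(t^2)$, and its points with small $t\ne0$ have the required properties.

For $r=1$, let $\chi$ be obtained from $p_1$ by multiplying the frequencies by a number $\tau$ slightly below $1$. Homogeneity and $\partial_aJ<0$ give $\Psi(K)<0$. The quadratic form $\langle|w|^2|c^\top G|^2\rangle$ is positive definite by controllability, uniformly for $\tau$ near $1$. An effective $c$ can thus be scaled so that $\Gamma=0$, and then $c\to0$ as $\tau\to1$. For the submersion, $K$ assigns $\chi$ freely, $c$ assigns the first component of $\Gamma$ by (a), and rescaling $c$ changes the second component alone.

\textbf{Step 5: Submersion for the enlarged system.}
At the point $(0,0,c,K)$ just found, $\tilde\Psi=0$. Divide $\tilde\chi$ by the fixed polynomial $p$. Variations of $(c,K)$ change neither the remainder nor $\tilde\Psi_{00}$. By Step 4, they produce arbitrary first-order changes of the quotient and of the other entries of $\tilde\Psi$. By \eqref{eq:chit}, it remains to show that the linear map
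\begin{equation}
(\delta,\rho)\mapsto\big(\langle|w|^2f/p\rangle,\ \chi f\bmod p\big)
\label{eq:lin}
\end{equation}
is onto. Its first component is $-\frac12$ times the differential of $\tilde\Psi_{00}$.

In Case (i), $\delta$ alone reaches every remainder. Given $\rho$, put $\xi=\sum_kF^kB\rho_k$, which is an arbitrary element of $\mathcal V_\kappa$. Both $G\rho$ and $p(s)(sI-F)^{-1}p(F)^{-1}\xi$ differ from $(sI-F)^{-1}\xi$ by polynomials of degree less than $\kappa$. Hence there is $\delta=\delta_\rho$ for which
\begin{equation}
f=-p(s)\,c^\top(sI-F)^{-1}p(F)^{-1}\xi .
\label{eq:drho}
\end{equation}
Its image under \eqref{eq:lin} is $(-c^\top\varphi(F)p(F)^{-1}\xi,\,0)$. This is nonzero for some $\rho$ because $c$ is effective.

In Case (ii), $\delta$ alone reaches every remainder that vanishes at $s=1$, and $\delta=p/(s-1)$ has the nonzero image $(\varphi(1),0)$. The value of $\chi c^\top G\rho$ at $s=1$ is $\chi'(1)(c^\top v)\,\zeta^\top B\rho(1)$, where $\zeta$ is the left eigenvector with $\zeta^\top v=1$. Since $c$ is effective and $\zeta^\top B\ne0$, this is nonzero for some $\rho$.

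In both cases $(\tilde\Psi,\tilde\chi)$ is a submersion.

\textbf{Step 6: Alignment and ranks.}
In Case (i), $\tilde\chi=\chi p$ is $1$-aligned. In Case (ii), use the submersion to replace the double root $1$ by $1\pm\ii\eta$, with $\eta>0$ small, while keeping $\tilde\Psi=0$. If $\kappa\ge3$, both $\tilde B_\pm$ have full column rank at the decoupled sum and hence nearby. The gain is then regular.

Let $\kappa=2$, and suppose that $n_+>r$ and $p$ is stable. The other possibility is treated by exchanging the two signs. Now $\tilde B_-$ has full column rank, and only $\tilde B_+$ needs correction. Near the present point, the set
\[
\{\tilde\Psi=0,\ \tilde\chi=\chi\,(p+\theta)\text{ for some }\theta\in\mathbb R\},
\]
with $\chi$ held fixed, is a manifold on which alignment and the submersion property persist. It has a tangent vector with any prescribed component $\rho$. Indeed, take $\delta=\delta_\rho+\theta$, with $\delta_\rho$ as in \eqref{eq:drho}. By \eqref{eq:euler}, the constant $\theta$ can be chosen to annul the first component of \eqref{eq:lin}. The remainder is that of $\theta\chi$, and a variation of $(c,K)$ corrects the other outputs.

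Along a curve with this tangent, let the rows of $[L_0(t),L_1(t)]$ be a smooth basis of the unstable left invariant subspace, in the coordinates $((y,\dot y),x)$. At $t=0$, one has $L_0=0$ and $L_1F=\Lambda L_1$ for a matrix $\Lambda$ of size $n_+$. Differentiating the invariance relation gives
\[
\dot L_0F_p-L_1B[\rho_0,\rho_1]=\Lambda\dot L_0,
\]
where $F_p$ is the companion matrix of $p$. Eliminating the first column of $\dot L_0$ shows that its second column $h$ satisfies
\[
p(\Lambda)h=-L_1B\rho_0-\Lambda L_1B\rho_1 .
\]
The pair $(\Lambda,L_1B)$ is controllable and $n_+>r=\rank L_1B$. The right side therefore ranges over a space of dimension greater than $r$, and $\rho$ can be chosen so that $h\notin\im L_1B$. In this basis,
\[
\tilde B_+=[\,th+O(t^2),\ L_1B+O(t)\,],
\]
which has full column rank for small $t\ne0$. The induction is complete.
\end{proof}

\subsection{Plants with fewer than half of the states actuated}
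\begin{theorem}\label{thm:alias}
Let Assumption \ref{as:basic} hold and let $\rank[B,AB]=2m<n$. Then, for every $T>0$, there are aliased critics with infinitely many distinct policies. If $m\ge2$, then for every sufficiently large $a$ there is an aliased critic for which all eigenvalues of $F$ have real part $\pm a$.
\end{theorem}
\begin{proof}
\textbf{Case (i)}: $m=1$.
Choose $n$ distinct frequencies in $\frac{2\pi}T\mathbb Z$, symmetric about zero. Since $n\ge3$, signs can be assigned to the real parts, equal within conjugate pairs, so that both signs occur. Controllability then gives $B_\pm\ne0$. Since $Q\succ0$, controllability also gives $\Delta>0$, so \eqref{eq:scalar} vanishes for some $a$. Lemma \ref{lem:lift} yields an aliased critic for all but finitely many of the frequency sets. Different sets give different policies.

\textbf{Case (ii)}: $m\ge2$.
At high frequency the plant approaches its Brunovsk\'y chains \cite{brunovsky}, as follows. Put $\mathcal V_j=\im[B,\dots,A^{j-1}B]$. The subspaces $\mathcal N_j=\{b:A^jBb\in\mathcal V_j\}$ of $\mathbb R^m$ increase with $j$. An orthogonal change of inputs preserves $BB^\top$, so it may be assumed that each $\mathcal N_j$ is spanned by coordinate vectors. Let $\kappa_k$ be the least $j$ for which $\mathcal N_j$ contains the $k$th one, and let $b_k$ be the $k$th column of $B$. For $\varepsilon>0$, the vectors
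\[
\varepsilon^{j+1}A^jb_k,\qquad 0\le j<\kappa_k,\quad 1\le k\le m,
\]
form a basis, and those with $j<j_0$ span $\mathcal V_{j_0}$. The rank hypothesis says that every $\kappa_k\ge2$ and some $\kappa_k\ge3$. Since $A^{\kappa_k}b_k\in\mathcal V_{\kappa_k}$, the triple $(\varepsilon A,\varepsilon B,Q)$ has polynomial entries in $\varepsilon$ in this basis. At $\varepsilon=0$ it is, up to ordering, the system of Lemma \ref{lem:chain}.

Take a regular gain for that system and round its frequencies, symmetrically, to nearest points of $\frac{2\pi\varepsilon}T\mathbb Z$. For small $\varepsilon$ they remain distinct. By the implicit function theorem, the scaled triple has a gain $K$ with $\Psi=0$, with the rounded characteristic polynomial, and with $\rank B_\pm=m$.

For a fixed feedback $K$, replacing $(A,B)$ by $(\varepsilon A,\varepsilon B)$ replaces $G(s)$ by $G(s/\varepsilon)$, and multiplies $F$ and $\Psi$ by $\varepsilon$. Thus $K$ satisfies the hypotheses of Lemma \ref{lem:lift} for the original plant, with $a=1/\varepsilon$. Once $a>\|H\|$, the resulting critics are aliased.
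\end{proof}

\subsection{Extension to optimal tracking}
Let $\gamma>0$, and let the reference model $\dot x_d=A_dx_d$ have bounded solutions. As in \cite{modares} and \cite{mishra}, use the augmented state $z=[(x-x_d)^\top,x_d^\top]^\top$. Take the state weight $\operatorname{diag}(Q,0)$ and the critic $z^\top P_zz$. The normalized matrices are
\[
A_z=\begin{pmatrix}A&A_0-A_d\\0&A_r\end{pmatrix},\qquad B_z=\binom B0,
\]
where $A_r=A_d-\frac\gamma2I$ is Hurwitz.

\begin{corollary}\label{cor:track}
Under the hypotheses of Theorem \ref{thm:safe}, the tracking problem has no aliased critic for all sufficiently small $T$. Under those of Theorem \ref{thm:alias}, if $A_r$ and $A_s$ share no eigenvalue, it has aliased critics with infinitely many distinct policies for every $T>0$.
\end{corollary}
\begin{proof}
The closed-loop matrix $F_z$ is block triangular, and the leading block $P$ of a solution $P_z$ satisfies $\cE_T(P)=0$. For $T<T_0$, $P$ is a Riccati solution, so every eigenvalue of $F_z$ belongs to $H$ or to $A_r$. For small $T$, no two of these satisfy \eqref{eq:res}, and Lemma \ref{lem:res} proves the first claim.

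For the second, the augmented problem is stabilizable and detectable. Its stabilizing Riccati solution $P_{zs}$ has leading block $P_s$, and its closed-loop matrix $A_{zs}$ has diagonal blocks $A_s$ and $A_r$. A Sylvester equation gives $L=[I,\ast]$ with $LA_{zs}=A_sL$. For an aliased $P$, put $P_z=P_{zs}+L^\top(P-P_s)L$. Then $LF_z=FL$, and the two errors are $L^\top\cR(P)L\ne0$ and $L^\top\cE_T(P)L=0$. The leading block of $P_z$ is $P$, so distinct policies remain distinct.
\end{proof}

\section{Examples and discussion}\label{sec:ex}
In the examples, $\gamma=0$ and $R=I$. Consider first $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$, with $Q=\operatorname{diag}(2,3,2)$ and
\[
P=\begin{pmatrix}-1&-3/2&-2\\-3/2&3&0\\-2&0&1\end{pmatrix}.
\]
The policy $\hat u=2x_1-x_3$ has poles $1$ and $-1\pm\ii$, and
\[
x^\top\cR(P)x=(2x_1+2x_2+x_3)(x_3-x_1).
\]
Along every trajectory, the first factor is a multiple of $e^t$ and the second is $e^{-t}$ times a sinusoid of period $2\pi$. The HJB error is thus an undamped sinusoid, and $\hat e\equiv0$ for $T=2\pi$. By Theorem \ref{thm:alias}, the same plant has aliased critics at every shorter interval. Appending two decoupled single integrators gives an example with $n=5<2m=6$, so Assumption \ref{as:gen} cannot simply be omitted from Theorem \ref{thm:safe}.

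On the boundary $n=2m$, one double integrator has no aliased critic for any $T$, by Lemma \ref{lem:res}. Two double integrators with $Q=I$ have aliased critics for every $T$. To see this, write them as $\ddot y=u$ with $y\in\mathbb C$, and take $\hat V=-2\re(\lambda^2y\,\overline{\dot y})$, where $\lambda=a+\ii\omega$ and $\omega>1$ is a multiple of $\pi/T$. Then $\hat u=\lambda^2y$, and the HJB error is
\[
(1-|\lambda|^4)|y|^2+(1-2\re\lambda^2)|\dot y|^2 .
\]
By the intermediate value theorem, some $a>0$ satisfies $|\lambda|^4-1=|\lambda|^2(1-2\re\lambda^2)$. The error is then a nonzero multiple of $|\dot y|^2-|\lambda|^2|y|^2$. Along $y=c_1e^{\lambda t}+c_2e^{-\lambda t}$, this is a sinusoid of frequency $2\omega$, whose integral over the interval vanishes.

In an update law of the form proposed in \cite{mishra}, the gradient term and the robustifying term both carry a positive power of $|\hat e|$. Both therefore vanish identically while the weights rest at an aliased critic, and only the stabilizing term can move them. No claim is made here that a particular update law converges to such a critic.

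Lemma \ref{lem:res} also shows how aliasing can be excluded. Condition \eqref{eq:res} requires an eigenvalue with $|\operatorname{Im}\lambda|\ge\pi/T$, so a short interval does suffice when the weights are confined to a fixed bounded set. If $m=n$, as in the angular-rate loop simulated in \cite{mishra}, then $F$ is similar to $B^{-1}AB-B^\top PB$, whose skew part does not depend on $P$. Equivalence then holds, without Assumption \ref{as:gen}, whenever
\[
T\,\|B^{-1}AB-(B^{-1}AB)^\top\|<2\pi .
\]
Finally, two intervals with an irrational ratio have disjoint resonance sets, so imposing both IRL equations forces $\cR(P)=0$ for every plant. This is the device behind the two-radius theorems of integral geometry \cite{zalcman}.

\section{Conclusion}\label{sec:conc}
For generic linear-quadratic problems with $n\ne2m$, a short reinforcement interval makes the on-policy IRL equation of a quadratic critic equivalent to the HJB equation if and only if $n<2m$. When $n>2m$, every interval admits infinitely many critics whose stable and unstable modes combine into an HJB error that integrates to zero. The classification of the boundary $n=2m$, and the existence of exact aliased critics for saturated nonlinear plants, remain open.

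\end{document}
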